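# How Far Can Gradient Steps Explore? The Exact Weak MVI Range of Multi-Step Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step extragradient takes several gradient descent ascent (GDA) steps and then projects onto the halfspace that the weak Minty variational inequality (weak MVI) provides at the last point. It is known to converge for $\rho>-(1-1/e)/L$. We ask how negative $\rho$ can be before a GDA trajectory may contain no separating halfspace at all, and answer this for every number $n$ of steps. The threshold is $-r_n/L$, where

$$r_n=\min_{\frac{\pi}{2n+2}<\theta\le\frac\pi2}\Big[\cos\theta+\frac{\sin^{n+1}\big(\theta-\frac{\pi}{2n+2}\big)}{\sin^n\theta}\Big].$$

The optimal schedule is unique and consists of equal steps. Two steps already exceed $1-1/e$, but $r_n$ increases only to $r_\infty\approx0.8462$. No adaptive choice of nonnegative stepsizes or of the stopping time does better. The main tool is an inequality of von Neumann type for nonlinear Lipschitz operators, which shows that the worst case is a quadratic game in two variables.

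## 1 Introduction

Min-max problems in machine learning are seldom convex-concave, and without some structure even their local solutions are hard to find (Daskalakis et al., 2021). The weak MVI condition of Diakonikolas et al. (2021) is a widely used structure under which variants of extragradient (Korpelevich, 1976) still converge. Under this condition, each evaluation of the operator yields a halfspace containing a solution. If the current iterate lies outside that halfspace, a projection makes progress. Pethick et al. (2022) showed that one gradient step finds such a halfspace when the weak MVI parameter $\rho$ exceeds $-1/(2L)$, where $L$ is the Lipschitz constant.

Fan et al. (2024) proposed to search farther along the GDA trajectory. They proved convergence for $\rho L>-0.5834$ with two steps and for $\rho L>-(1-1/e)$ with many steps. They reported the numerical values $0.6322$ and $0.6577$ for three and four unequal steps. Motivated by the prospect of approaching $-1/L$, they also designed a max distance method that explores for as long as the projection distance grows.

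All these results are sufficient conditions. We ask what the trajectory itself can offer: *for which $\rho$ must GDA, started at any non-solution, pass a point whose halfspace cuts off the start?*

**Our contributions** We determine the exact range of GDA exploration.

1. For every constant stepsize that can give a positive guarantee, we show that the worst Lipschitz operator is linear and two-dimensional (Theorem 3.1).

2. We find the optimal $n$-step schedule and its range $\rho>-r_n/L$ for every $n$ (Theorems 4.1 and 4.2). Unequal or negative steps are strictly worse. We obtain $r_2\approx0.6369$, $r_3\approx0.6977$, $r_4\approx0.7315$ and $r_n\uparrow r_\infty\approx0.8462$ (Theorem 4.3).

3. We show that adaptivity does not enlarge the range. For $\rho\le-r_n/L$, a single quadratic game defeats all explorations with at most $n$ nonnegative steps, and this includes $n=\infty$ (Theorem 5.1). The max distance method with a fixed warm-up has threshold exactly $-r_\infty/L$ (Theorem 5.2).

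**Related work** The closest work is Fan et al. (2024). To our knowledge, their ranges were the best known for GDA exploration, and the exact range was unknown for every $n\ge2$. The case $n=1$ is due to Pethick et al. (2022). They and Gorbunov et al. (2023) use the same planar games as we do to prove lower bounds for extragradient. Hyperplane projections of this kind appear in Solodov & Svaiter (1999).

Other algorithms reach the whole range $\rho>-1/L$. Alacaoglu et al. (2024) and Pethick et al. (2025) use inner loops that approximate the resolvent at the current iterate, and Bi (2026) shows that optimistic gradient with two stepsizes suffices. We do not enlarge that range. Since Pethick et al. (2025) also use a halfspace projection, our barrier separates the two kinds of inner loop: no number of GDA steps can replace a resolvent approximation. GDA inner loops also occur in Lookahead (Pethick et al., 2023), with a different update. Negative stepsizes help GDA on convex-concave problems (Shugart & Altschuler, 2025), so we allow them in Theorem 4.1.

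Our main proof is a dual certificate in the sense of performance estimation (Drori & Teboulle, 2014). It compares consecutive points with each other and every point with the last one. This pattern also occurs in Kim & Fessler (2021) and Bi (2026).

## 2 Preliminaries

We seek a zero of $F:\mathbb R^d\to\mathbb R^d$. For the problem $\min_x\max_y f(x,y)$, the operator is $Fz=(\nabla_xf,-\nabla_yf)$ with $z=(x,y)$.

**Assumption 1.** (*Lipschitz continuity*). $\|Fu-Fv\|\le L\|u-v\|$ for all $u,v$.

**Assumption 2.** (*Weak MVI*). Some zero $z^*$ of $F$ satisfies $\langle Fu,u-z^*\rangle\ge\rho\|Fu\|^2$ for all $u$.

### 2.1 Preliminary algorithms

An *exploration* from $z_0$ with *schedule* $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$ is the sequence

$$z_j=z_{j-1}-\frac{\delta_j}{L}Fz_{j-1},\qquad j=1,\dots,n. \tag{2.1}$$

Both algorithms below are from Fan et al. (2024). They take parameters $\sigma\le\rho$ and $\lambda\in(0,2)$, and we let them halt if they meet a zero of $F$.

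**$n$-step EG.** Explore from $z_0^k=z^k$, put $\bar z^k=z_n^k$, and set

$$\alpha_k=\sigma+\frac{\langle F\bar z^k,z^k-\bar z^k\rangle}{\|F\bar z^k\|^2},\qquad z^{k+1}=z^k-\lambda\alpha_kF\bar z^k. \tag{2.2}$$

The step is admissible only if $\alpha_k>0$.

**Max distance EG (MDEG).** Explore from $z^k$ with a constant $\delta>0$, and compute

$$d_j^k=\sigma\|Fz_j^k\|+\frac{\langle Fz_j^k,z^k-z_j^k\rangle}{\|Fz_j^k\|}.$$

Stop at the first $j>n$ with $d_j^k-d_{j-1}^k<\varepsilon_1\|Fz_j^k\|$, and put $\bar z^k=z_{j-1}^k$. Apply (2.2) if $\alpha_k\ge\varepsilon_2$, and otherwise set $z^{k+1}=\bar z^k$. Here $\varepsilon_1>0$ and $\varepsilon_2\ge0$ are tolerances, and we call $n\ge1$ the *warm-up*. Algorithm 1 of Fan et al. has $n=1$. A longer warm-up formalizes their suggestion to take the early steps as in $n$-step EG.

### 2.2 Preliminary definitions

**Definition 2.1.** (*Weak MVI halfspace*; Fan et al., 2024).

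$$\mathcal D(u)=\{w:\langle Fu,u-w\rangle\ge\rho\|Fu\|^2\}.$$

Every $\mathcal D(u)$ contains $z^*$. Some $\sigma\le\rho$ makes (2.2) admissible exactly when $z^k\notin\mathcal D(\bar z^k)$.

**Definition 2.2.** (*Reach*). The *margin* of an exploration with $Fz_n\neq0$ is

$$q=\frac{L\langle Fz_n,z_0-z_n\rangle}{\|Fz_n\|^2}.$$

The *reach* $R(\boldsymbol\delta)$ is the infimum of $q$ over all dimensions, all $L$-Lipschitz operators and all starting points.

Thus $z_0\notin\mathcal D(z_n)$ if and only if $\rho>-q/L$.

**Definition 2.3.** (*Spiral game*). Identify $\mathbb R^2$ with $\mathbb C$. For $0<|\mu|\le1$, the spiral game is $F_\mu z=-L\mu z$.

This is the operator of $f(x,y)=axy+\frac b2(x^2-y^2)$ with $a=L\operatorname{Im}\mu$ and $b=-L\operatorname{Re}\mu$. It satisfies Assumption 1, and it satisfies Assumption 2 exactly when $\rho L\le-\operatorname{Re}(1/\mu)$. On this game $z_n=P(\mu)z_0$ and $q=\operatorname{Re}h(\mu)$, where

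$$P(\mu)=\prod_{j=1}^n(1+\delta_j\mu),\qquad h(\mu)=\frac1\mu-\frac1{\mu P(\mu)}. \tag{2.3}$$

## 3 Worst Case of Gradient Exploration

Spiral games give upper bounds on the reach. For linear operators, von Neumann's inequality (von Neumann, 1951) shows that these bounds are exact whenever $h$ has no pole in the closed unit disc. With a constant stepsize, they remain exact for nonlinear operators.

**Theorem 3.1.** *Let $\boldsymbol\delta=(\delta,\dots,\delta)$ have length $n$. If $0<\delta<\sin\frac\pi{n+1}$, then*

$$R(\boldsymbol\delta)=\min_{|\mu|=1}\operatorname{Re}\frac{1-(1+\delta\mu)^{-n}}{\mu}. \tag{3.1}$$

*If $n\ge2$ and $\delta\ge\sin\frac\pi{n+1}$, then $R(\boldsymbol\delta)<0$.*

Fan et al. (2024) obtain the value $1-(1+\delta)^{-n}$, which corresponds to $\mu=1$, under the restriction $n\delta\le1$. We can locate the point where this formula stops being true.

**Corollary 3.2.** *For a constant schedule with $\delta>0$, let $K=\sum_{l=1}^nl(1-l\delta)(1+\delta)^{-l}$. The reach equals $1-(1+\delta)^{-n}$ if $K>0$, and is smaller if $K<0$.*

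When $n\to\infty$ with $n\delta=T$, the sign of $K$ changes at the positive root $T\approx1.793$ of $e^T=1+T+T^2$. Beyond this point the worst case rotates.

## 4 Optimal Multi-Step Extragradient

### 4.1 2-step extragradient

Let $\Delta_{jl}=L^2\|z_j-z_l\|^2-\|Fz_j-Fz_l\|^2$, which is nonnegative by Assumption 1. For $\delta_1=\delta_2=2/3$, expanding both sides verifies the identity

$$\begin{aligned}\frac{3L}2\langle Fz_2,z_0-z_2\rangle-\frac{191}{200}\|Fz_2\|^2={}&\frac{119}{160}\Delta_{12}+\frac5{16}(\Delta_{01}+\Delta_{02})\\&+\frac{25}{72}\Big\|Fz_0-\frac{13}{10}Fz_1+\frac{27}{50}Fz_2\Big\|^2.\end{aligned}$$

Hence $R(\frac23,\frac23)\ge\frac{191}{300}>1-\frac1e$. The new ingredient is $\Delta_{02}$. The analysis of Fan et al. applies the Lipschitz condition only to consecutive points.

### 4.2 $n$-step extragradient

Define

$$\phi_n=\frac\pi{2n+2},\qquad\Psi_n(\theta)=\cos\theta+\frac{\sin^{n+1}(\theta-\phi_n)}{\sin^n\theta},\qquad r_n=\inf_{\phi_n<\theta\le\pi/2}\Psi_n(\theta).$$

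Let $t_n>0$, $\delta_n^\star>0$ and $\theta_n\in(0,\pi)$ be determined by

$$\sum_{l=1}^nt_n^l\cos(l\phi_n)=n,\qquad t_ne^{i\phi_n}=1+\delta_n^\star e^{i\theta_n}. \tag{4.1}$$

The first equation has a unique positive root because all the cosines are positive.

**Theorem 4.1.** *Let $n\ge1$.*

*(i) We have $\theta_n\in(\phi_n,\pi/2]$ and $R(\delta_n^\star,\dots,\delta_n^\star)=\Psi_n(\theta_n)=r_n$.*

*(ii) Every other schedule $\boldsymbol\delta\in\mathbb R^n$, with negative entries allowed, has $R(\boldsymbol\delta)<r_n$. This is witnessed by a spiral game that satisfies Assumption 2 with $\rho=-r_n/L$.*

The usual projection argument turns the reach into a convergence guarantee.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold with $\rho>-r_n/L$. Run $n$-step EG with $\delta_j=\delta_n^\star$ and $\sigma\in(-r_n/L,\rho]$. Then every step is admissible, and*

$$\min_{0\le k\le m}\|Fz_n^k\|^2\le\frac{\|z^0-z^*\|^2}{\lambda(2-\lambda)(\sigma+r_n/L)^2(m+1)}. \tag{4.2}$$

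Each additional step enlarges the range, but the gains have a limit well below $1$.

**Theorem 4.3.** *The sequence $r_n$ increases strictly to*

$$r_\infty=\min_{0<\theta\le\pi/2}\Big[\cos\theta+\sin\theta\,e^{-\frac\pi2\cot\theta}\Big]\approx0.8462.$$

*The minimizer $\theta_\infty$ is unique, and $x=\cot\theta_\infty\approx0.7240$ is the positive root of $e^{\pi x/2}=x+\frac\pi2(1+x^2)$. Moreover,*

$$n\delta_n^\star\to\frac\pi{2\sin\theta_\infty}\approx1.939,\qquad n(r_\infty-r_n)\to\frac{\pi^2e^{-\pi x/2}}{8\sin\theta_\infty}\approx0.488.$$

The table compares rounded values of $r_n$ with the earlier bounds on $-\rho L$. A dagger marks a value that Fan et al. obtained only numerically.

| $n$ | 1 | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\delta_n^\star$ | 1 | 0.6709 | 0.5018 | 0.3999 | 0.1793 | $\sim1.939/n$ |
| $r_n$ | 0.5 | 0.6369 | 0.6977 | 0.7315 | 0.7983 | 0.8462 |
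| Fan et al. (2024) | 0.5 | 0.5835 | 0.6322† | 0.6577† | 0.6145 | 0.6321 |

## 5 Limits of Adaptive Exploration

An adaptive method can adjust its stepsizes and its stopping time to the operator it observes, so a bound for fixed schedules need not apply to it. Here, however, one game is hard for all nonnegative schedules at once.

**Theorem 5.1.** *Let $n\in\{1,2,\dots,\infty\}$ and $\rho\le-r_n/L$. The spiral game with $\mu=e^{i\theta_n}$ satisfies Assumptions 1 and 2. On this game, $z\in\mathcal D(u)$ whenever $u$ is reached from $z$ by a finite exploration with at most $n$ steps, all nonnegative.*

No such exploration gives an admissible step, even if it is chosen with full knowledge of $F$. Projecting onto the intersection of all the halfspaces found, as proposed in Appendix C.2 of Fan et al. (2024), leaves $z$ fixed. The range in Theorem 4.2 is therefore exact.

**Theorem 5.2.** *(i) Let Assumptions 1 and 2 hold with $\rho>-r_\infty/L$. Choose $n$ with $\rho>-r_n/L$, and run MDEG with warm-up $n$, $\delta=\delta_n^\star$, $\sigma\in(-r_n/L,\rho]$ and $\varepsilon_2=0$. Then either some exploration never stops and converges to a zero of $F$, or (4.2) holds for all $m$.*

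*(ii) Let $\sigma\le-r_\infty/L$, as is forced when $\rho\le-r_\infty/L$. On the spiral game with $\mu=e^{i\theta_\infty}$, MDEG diverges geometrically from every $z^0\ne0$, for every stepsize, warm-up and pair of tolerances.*

In particular, the aggressive choice $\sigma=-1/L$ mentioned by Fan et al. diverges on a game with $\rho L=-\cos\theta_\infty\approx-0.586$. By Theorem 4.2, 2-step EG solves this game.

These sharp thresholds concern the step rule (2.2) with $\sigma\le\rho$. A weaker barrier holds for every choice of update stepsize.

**Proposition 5.3.** *For every nonnegative schedule of any length, there is a spiral game satisfying Assumption 2 with $\rho=-0.93/L$ on which $\|z_0-\alpha Fz_n-z^*\|\ge\|z_0-z^*\|$ for all $z_0$ and all $\alpha\ge0$.*

## 6 Examples

The game in Theorem 5.1 also satisfies Assumption 2 with a better parameter than the given $\rho$. Furthermore, Fan et al. (2024, Theorem D.2) show that MDEG with infinitesimal steps solves such a game in one iteration when given its best parameter. The next example shows that knowing the best parameter does not remove the barrier.

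**Example 1.** (*Two spirals*). Let $n\le\infty$ and $r_n\le r\le1$. On $\mathbb C^2=\mathbb R^4$, let

$$F(z',z'')=-L\big(e^{i\theta_n}z',\ e^{i\arccos r}z''\big).$$

This is the operator of a sum of two independent quadratic games. Its best Lipschitz constant is $L$, and its best weak MVI parameter is $\rho=-r/L$. The conclusion $z\in\mathcal D(u)$ of Theorem 5.1 holds at every $z=(z',z'')$ with

$$|z''|^2\le c_n(r-r_n)|z'|^2,\qquad c_n=2^{-n}\ \ (n<\infty),\quad c_\infty=1.$$

For $r>r_n$, this set has nonempty interior.

## 7 Conclusion

An exploration by $n$ nonnegative GDA steps can guarantee a separating weak MVI halfspace exactly when $\rho>-r_n/L$. Equal stepsizes attain this range, and longer or adaptive explorations cannot pass $-r_\infty/L\approx-0.8462/L$. We have not determined the thresholds of three variants: MDEG without a warm-up, adaptive exploration with steps of both signs, and updates with an unrestricted stepsize.

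## A Technical Lemmas

By rescaling $F$, we take $L=1$ in both appendices.

The first two lemmas concern a constant stepsize $\delta>0$. For an angle $\theta$, write

$$\nu=e^{i\theta},\qquad\omega=1+\delta\nu,\qquad\phi=\arg\omega,\qquad H(\theta)=\nu\sum_{l=1}^nl\,\omega^{-l-1}.$$

Since $h(\nu)=\delta\sum_{l=1}^n\omega^{-l}$, we have

$$\nu h'(\nu)=-\delta^2H(\theta),\qquad\frac{d}{d\theta}\operatorname{Re}h(e^{i\theta})=\delta^2\operatorname{Im}H(\theta). \tag{A.1}$$

Put $S_j=\sum_{l=0}^{j-1}\omega^l$ and $U_j=\sum_{l=1}^j(\omega^l-1)$, with $U_0=0$. Summing the identities $\omega^l-1=\delta\nu S_l$ gives

$$U_n=\delta\nu\sum_{l=1}^nl\,\omega^{n-l}=\delta\,\omega^{n+1}H(\theta). \tag{A.2}$$

**Lemma A.1.** *Let $\theta\in(0,\pi)$ and $n\phi<\pi$. Then $\operatorname{Im}U_j>0$ for $1\le j\le n$, and in particular $H(\theta)\ne0$. Define $u_j=\operatorname{Re}U_j/\operatorname{Im}U_j$ for $1\le j\le n$, and put $u_0=u_n$.*

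*(i) We have $\cot\theta=u_1\ge u_2\ge\dots\ge u_n$.*

*(ii) For $1\le j\le n$, there is a real $e_j\ge0$ with $(u_j-i)\omega-(u_{j-1}-i)=e_j\overline{S_j}$.*

*Proof.* Since $0<n\phi<\pi$, we have $\operatorname{Im}\omega^l>0$ for $1\le l\le n$. Hence $\operatorname{Im}U_j>0$, and $H(\theta)\neq0$ by (A.2).

(i) For $1\le l<n$,

$$\operatorname{Im}\big[\overline{(\omega^l-1)}(\omega^{l+1}-1)\big]=\delta^2\operatorname{Im}\big[\overline{S_l}\,\omega^l\big]=\delta^2\sum_{m=0}^{l-1}|\omega|^{m+l}\sin((l-m)\phi)>0.$$

So the ratios $\operatorname{Re}(\omega^l-1)/\operatorname{Im}\omega^l$ decrease in $l$, starting from $\cot\theta$. The number $u_j$ is the average of the first $j$ ratios with positive weights $\operatorname{Im}\omega^l$. This proves (i).

(ii) Denote the left-hand side by $E_j$. We have $\omega S_j=U_j+j$ and $S_j=U_{j-1}+j$, so

$$E_jS_j=(u_j-i)U_j-(u_{j-1}-i)U_{j-1}+j(u_j-u_{j-1}).$$

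Each term on the right is real. Also $S_1=1$, and $\operatorname{Im}S_j>0$ for $j\ge2$. Thus $E_j=e_j\overline{S_j}$ with $e_j$ real.

For $j=1$ the display gives $e_1=(1+u_1^2)\operatorname{Im}U_1+u_1-u_n>0$. For $j\ge2$,

$$-e_j\operatorname{Im}S_j=\operatorname{Im}E_j=\delta\sin\theta\,(u_j-\cot\theta)\le0,$$

so $e_j\ge0$. $\square$

**Lemma A.2.** *Let $\theta\in(0,\pi)$, $n\phi<\pi$ and $\operatorname{Im}H(\theta)\ge0$. For every $1$-Lipschitz operator, the margin $q$ of $n$ steps of size $\delta$ satisfies*

$$q\operatorname{Re}H(\theta)\ge\operatorname{Re}\big[H(\theta)\,\overline{h(\nu)}\big]. \tag{A.3}$$

*Proof.* **Constraints.** Number the exploration backwards: let $g_j=Fz_{n-j}/\|Fz_n\|$ and $y_j=\delta(g_1+\dots+g_j)$. Then $y_j=(z_{n-j}-z_n)/\|Fz_n\|$, $\|g_0\|=1$ and $q=\langle g_0,y_n\rangle$. Lipschitz continuity gives

$$\|g_j-g_{j-1}\|\le\delta\|g_j\|,\qquad\|g_j-g_0\|\le\|y_j\|\qquad(1\le j\le n). \tag{A.4}$$

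Embed $\mathbb R^d$ in $\mathbb R^{d+1}$. Identify $\mathbb C$ with a plane in this space by sending $1$ to $g_0$ and $i$ to a unit vector orthogonal to $\mathbb R^d$. In this plane, consider the comparison sequence

$$\hat g_j=\bar\omega^{-j}=\frac{\omega^j}{|\omega|^{2j}},\qquad\hat y_j=\delta(\hat g_1+\dots+\hat g_j)=\delta\,\overline{S_j}\,\hat g_j.$$

It satisfies $\hat g_0=g_0$, $\hat y_n=\overline{h(\nu)}$ and

$$\hat g_j-\hat g_{j-1}=-\bar\nu\delta\hat g_j,\qquad\hat g_j-\hat g_0=-\bar\nu\hat y_j. \tag{A.5}$$

Hence it meets all the constraints (A.4) with equality.

**Multipliers.** By Lemma A.1, the numbers

$$a_j=\frac{(u_{j-1}-u_n)|\omega|^{2j}}\delta\quad(1\le j\le n+1),\qquad b_j=\frac{e_j|\omega|^{2j}}\delta\quad(1\le j\le n)$$

are nonnegative, and $a_{n+1}=0$. Define

$$Q(g)=\sum_{j=1}^na_j\big(\|g_j-g_{j-1}\|^2-\delta^2\|g_j\|^2\big)+\sum_{j=1}^nb_j\big(\|g_j-g_0\|^2-\|y_j\|^2\big).$$

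Then $Q(g)\le0=Q(\hat g)$. Write $Q(g)=\sum_{j,l=0}^nM_{jl}\langle g_j,g_l\rangle$ with $M$ real and symmetric. For $1\le j<l\le n$,

$$M_{jl}=-a_l\mathbf 1_{\{l=j+1\}}-\delta^2\sum_{m=l}^nb_m\le0. \tag{A.6}$$

**First-order term.** The multipliers satisfy

$$a_j\delta\hat g_j=(u_{j-1}-u_n)\omega^j,\qquad b_j\hat y_j=(u_j-i)\omega^{j+1}-(u_{j-1}-i)\omega^j.$$

Telescoping gives, for $1\le j\le n+1$,

$$p_j:=a_j\delta\hat g_j+\sum_{l=j}^nb_l\hat y_l=(u_n-i)(\omega^{n+1}-\omega^j).$$

Put $\xi=(u_n-i)\omega^{n+1}$. Differentiating $Q$ and using (A.5), we find for $1\le j\le n$ that

$$\begin{aligned}(M\hat g)_j&=a_j(\hat g_j-\hat g_{j-1})-a_{j+1}(\hat g_{j+1}-\hat g_j)+b_j(\hat g_j-\hat g_0)-\delta p_j\\&=-\bar\nu(p_j-p_{j+1})-\delta p_j\\&=-\delta\xi.\end{aligned} \tag{A.7}$$

The last equality uses $p_j-p_{j+1}=(u_n-i)\delta\nu\omega^j$. Since $u_n-i=\overline{U_n}/\operatorname{Im}U_n$, equation (A.2) shows that $\xi$ is a positive multiple of $\overline{H(\theta)}$. In particular $\operatorname{Im}\xi\le0$.

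**Second-order term.** We use a standard argument for M-matrices (Berman & Plemmons, 1994). Let $s_j=\operatorname{Im}\hat g_j$, so that $s_0=0$ and $s_j>0$ for $1\le j\le n$. By (A.7), $(Ms)_j=-\delta\operatorname{Im}\xi\ge0$ for $j\geq1$. Together with (A.6), this gives, for any vectors $v_1,\dots,v_n$,

$$\sum_{j,l=1}^nM_{jl}\langle v_j,v_l\rangle=\sum_{j=1}^n\frac{(Ms)_j}{s_j}\|v_j\|^2-\sum_{1\le j<l\le n}M_{jl}s_js_l\Big\|\frac{v_j}{s_j}-\frac{v_l}{s_l}\Big\|^2\ge0.$$

**Conclusion.** Take $v_j=g_j-\hat g_j$, and note that $v_0=0$. Expanding $Q$ about $\hat g$ yields

$$0\ge Q(g)\ge2\sum_{j=1}^n\langle-\delta\xi,v_j\rangle=-2\langle\xi,y_n-\hat y_n\rangle.$$

Since $y_n\in\mathbb R^d$, we have $\langle\xi,y_n\rangle=q\operatorname{Re}\xi$. Also $\langle\xi,\hat y_n\rangle=\operatorname{Re}[\bar\xi\,\overline{h(\nu)}]$. This proves (A.3). $\square$

**Lemma A.3.** *Let $\theta\in(\phi_n,\pi/2]$ and $\boldsymbol\delta\in\mathbb R^n$. Let $\psi_j$ be the principal argument of $1+\delta_je^{i\theta}$, and let $A=\sum_{j=1}^n\psi_j$. Suppose that $\theta+A\in(\pi/2,3\pi/2)$, or that all $\delta_j\ge0$. Then*

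$$\operatorname{Re}h(e^{i\theta})\le\Psi_n(\theta),$$

*with equality if and only if $\psi_1=\dots=\psi_n=\phi_n$.*

*Proof.* As $\delta_j$ runs through $\mathbb R$, the angle $\psi_j$ increases strictly from $\theta-\pi$ to $\theta$, and $|1+\delta_je^{i\theta}|\sin(\theta-\psi_j)=\sin\theta$. Put $\psi_0=\pi/2-A$. By (2.3),

$$\operatorname{Re}h(e^{i\theta})-\cos\theta=-\cos(\theta+A)\prod_{j=1}^n\frac{\sin(\theta-\psi_j)}{\sin\theta}=\frac{\prod_{j=0}^n\sin(\theta-\psi_j)}{\sin^n\theta}. \tag{A.8}$$

If $\theta+A\in(\pi/2,3\pi/2)$, all $n+1$ angles $\theta-\psi_j$ lie in $(0,\pi)$, and their mean is $\theta-\phi_n$. The bound and its equality case follow from the strict concavity of $\log\sin$.

Now let all $\delta_j\ge0$, so that $\psi_j\in[0,\theta)$ for $j\ge1$. If $\theta+A\le\pi/2$, then (A.8) is nonpositive and the bound is strict. If $\theta+A\ge3\pi/2$, multiply $\psi_1,\dots,\psi_n$ by $(\pi-\theta)/A<1$. In the middle expression of (A.8), the first factor becomes $1$, and the product strictly increases because $\theta\le\pi/2$. The new angles fall under the first case, so the bound is again strict. $\square$

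**Lemma A.4.** (Fan et al., 2024, Lemma A.1). *Let Assumption 2 hold, and let $\sigma\le\rho$, $\lambda\in(0,2)$ and $Fu\ne0$. Put $\alpha=\sigma+\langle Fu,z-u\rangle/\|Fu\|^2$. Then $\alpha\|Fu\|\le\|z-z^*\|$. If $\alpha\ge0$, then*

$$\|z-\lambda\alpha Fu-z^*\|^2\le\|z-z^*\|^2-\lambda(2-\lambda)\alpha^2\|Fu\|^2.$$

*Proof.* Assumption 2 at $u$ gives $\langle Fu,z-z^*\rangle\ge\alpha\|Fu\|^2$. The first claim follows from Cauchy–Schwarz, and the second from expanding the square. $\square$

## B Proofs

***Proof of Theorem 3.1.*** Spiral games give "$\le$" in (3.1). For the converse, $\delta<1$ implies that $\operatorname{Re}h$ is harmonic near the closed unit disc. By the minimum principle and conjugation symmetry, its minimum over the disc is attained at some $e^{i\theta}$ with $\theta\in[0,\pi]$. We have $\theta\ne\pi$ because $h(-1)>h(1)$. The condition $n\phi<\pi$ holds at every angle, since $\phi\le\arcsin\delta<\pi/(n+1)$.

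Suppose $\theta>0$. At the minimizer, the angular derivative vanishes and the outward radial derivative is nonpositive. By (A.1), $H(\theta)$ is real and nonnegative, and by Lemma A.1 it is nonzero. Lemma A.2 now gives $q\ge\operatorname{Re}h(e^{i\theta})$ for every exploration.

Suppose $\theta=0$. The mean value theorem and (A.1) give positive angles $\vartheta_m\to0$ with $\operatorname{Im}H(\vartheta_m)\ge0$. Apply Lemma A.2 at $\vartheta_m$ and let $m\to\infty$. Since $H(0)>0$, we obtain $q\ge h(1)$.

Finally, let $n\ge2$, $\varphi=\pi/(n+1)$ and $\delta\ge\sin\varphi$. Choose $\mu$ with $1+\delta\mu=e^{i\varphi}\cos\varphi$. Then $|\mu|=\sin\varphi/\delta\le1$ and

$$\operatorname{Re}h(\mu)=\delta\sum_{l=1}^n\frac{\cos(l\varphi)}{\cos^l\varphi}.$$

The terms with indices $l<(n+1)/2$ and $n+1-l$ have opposite numerators, and the negative one has the smaller denominator. A middle term, if present, is zero. The sum is therefore negative. $\square$

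***Proof of Corollary 3.2.*** Differentiation gives $H'(0)=i(1+\delta)^{-2}K$, and $H(0)>0$. If $K>0$, Lemma A.2 applies at all small positive angles. Letting the angle tend to zero gives $q\ge h(1)=1-(1+\delta)^{-n}$, which $F_1$ attains. If $K<0$, then (A.1) gives $\operatorname{Re}h(e^{i\theta})<h(1)$ for small $\theta>0$. $\square$

***Proof of Theorem 4.1.*** (i) Take $\delta=\delta_n^\star$ and $\theta=\theta_n$. Then $\phi=\phi_n<\theta_n$ and $n\phi<\pi$. The first equation of (4.1) says that $\operatorname{Re}U_n=0$. By Lemma A.1, $\cot\theta_n\ge u_n=0$, so $\theta_n\le\pi/2$.

Both $U_n$ and $\omega^{n+1}=it_n^{n+1}$ are positive multiples of $i$. Thus $H(\theta_n)>0$ by (A.2). Write $R^\star$ for the reach of this schedule. Lemma A.2 and the equality case of Lemma A.3 give

$$R^\star\ge\operatorname{Re}h(e^{i\theta_n})=\Psi_n(\theta_n)\ge r_n.$$

On the other hand, Lemma A.3 gives $R^\star\le\operatorname{Re}h(e^{i\theta})\le\Psi_n(\theta)$ for every $\theta\in(\phi_n,\pi/2]$. Hence $R^\star\le r_n$, and equality holds throughout.

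(ii) Let $\Gamma$ be the connected curve

$$\Gamma=\{is:0<s\le1\}\cup\{e^{i\theta}:\theta_n\le\theta\le\pi/2\}.$$

On $\Gamma$ we have $\operatorname{Re}(1/\mu)\le\cos\theta_n<r_n$, so each $F_\mu$ satisfies Assumption 2 with $\rho=-r_n$. The zeros of $P$ are real, so $P\ne0$ on $\Gamma$. Suppose a schedule $\boldsymbol\delta\in\mathbb R^n$ has $\operatorname{Re}h\ge r_n$ on all of $\Gamma$. It suffices to show that it is the schedule in (i).

By (2.3), $\operatorname{Re}[\mu P(\mu)]<0$ on $\Gamma$. The sum of principal arguments

$$\Theta(\mu)=\arg\mu+\sum_{j=1}^n\arg(1+\delta_j\mu)$$

is continuous on $\Gamma$, has negative cosine, and tends to $\pi/2$ as $\mu\to0$. It therefore stays in $(\pi/2,3\pi/2)$. Lemma A.3 applies at $\theta_n$, and equality must hold there. So every $\psi_j$ equals $\phi_n$, which means that every $\delta_j$ equals $\delta_n^\star$. $\square$

***Proof of Theorem 4.2.*** Theorem 4.1(i) gives $\alpha_k\ge\sigma+r_n>0$. By Lemma A.4,

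$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\lambda(2-\lambda)(\sigma+r_n)^2\|Fz_n^k\|^2. \tag{B.1}$$

Sum over $k=0,\dots,m$. $\square$

***Proof of Theorem 4.3.*** Appending a zero step to the optimal $n$-step schedule preserves its reach. Theorem 4.1(ii) therefore gives $r_n<r_{n+1}$.

Let $\Psi_\infty(\theta)=\cos\theta+\sin\theta\,e^{-\frac\pi2\cot\theta}$, with $\Psi_\infty(0)=1$. Extend $\Psi_n$ by $\cos\theta$ on $[0,\phi_n]$. The extension is continuous on $[0,\pi/2]$ and still has minimum $r_n$. For $\theta>\phi_n$,

$$\Psi_n(\theta)=\cos\theta+\sin\theta\,\exp\Big(\frac\pi2\cdot\frac{\log\sin(\theta-\phi_n)-\log\sin\theta}{\phi_n}\Big). \tag{B.2}$$

By the strict concavity of $\log\sin$, the difference quotient increases strictly to $-\cot\theta$. Thus $\Psi_n\uparrow\Psi_\infty$, with $\Psi_n<\Psi_\infty$ on $(0,\pi/2]$. Dini's theorem makes the convergence uniform, so $r_n\to r_\infty$.

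With $x=\cot\theta$, we have

$$\Psi_\infty'(\theta)=-\sin\theta\,e^{-\pi x/2}G(x),\qquad G(x)=e^{\pi x/2}-x-\frac\pi2(1+x^2).$$

Here $G(0)<0$ and $G(x)\to\infty$ as $x\to\infty$. For $x\ge0$,

$$G'(x)\ge\Big(\frac\pi2-1\Big)-\Big(\pi-\frac{\pi^2}4\Big)x+\frac{\pi^3}{16}x^2>0,$$

because the quadratic has negative discriminant. So $G$ has one positive root, and this root gives the unique minimizer $\theta_\infty$. Uniform convergence then implies $\theta_n\to\theta_\infty$.

The limit of $n\delta_n^\star$ follows from $\delta_n^\star=\sin\phi_n/\sin(\theta_n-\phi_n)$. For the last limit, Taylor expansion of (B.2) gives

$$\Psi_\infty(\theta)-\Psi_n(\theta)=\frac{\pi^2e^{-\frac\pi2\cot\theta}}{8(n+1)\sin\theta}+O(n^{-2})$$

uniformly near $\theta_\infty$. The claim follows because

$$(\Psi_\infty-\Psi_n)(\theta_\infty)\le r_\infty-r_n\le(\Psi_\infty-\Psi_n)(\theta_n).\qquad\square$$

***Proof of Theorem 5.1.*** The game satisfies Assumption 2 since $\cos\theta_n<r_n\le-\rho$. The case $z=0$ is trivial, so let $z\ne0$.

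For finite $n$, pad the schedule with zeros to length $n$. Lemma A.3 gives $q\le\Psi_n(\theta_n)=r_n$. For $n=\infty$, pad it to a length $m$ with $\phi_m<\theta_\infty$. Then

$$q\le\Psi_m(\theta_\infty)<r_\infty. \tag{B.3}$$

In both cases $q\le-\rho$, which says that $z\in\mathcal D(u)$. $\square$

***Proof of Theorem 5.2.*** (i) Theorem 4.1(i) gives $d_n^k\ge(\sigma+r_n)\|Fz_n^k\|>0$, and Lemma A.4 gives $d_j^k\le\|z^k-z^*\|$ for all $j$.

If an exploration never stops, then $\varepsilon_1\sum_{j>n}\|Fz_j^k\|\le\|z^k-z^*\|$. Its points form a Cauchy sequence, whose limit is a zero of $F$.

If it stops, the distances from index $n$ to the accepted index increase. Hence $\alpha_k\|F\bar z^k\|\ge d_n^k>0$. The update (2.2) is taken, and Lemma A.4 gives (B.1). Summing proves (4.2).

(ii) Let $z^k\ne0$. By (B.3), every $d_j^k$ is negative. Since $\|Fz_j^k\|\ge|z^k|$, the distances cannot increase by $\varepsilon_1\|Fz_j^k\|$ forever, so the exploration stops. Then $\alpha_k<0\le\varepsilon_2$, and MDEG sets $z^{k+1}=\bar z^k$. This point is at least one GDA step from $z^k$, so

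$$|z^{k+1}|\ge|1+\delta e^{i\theta_\infty}|\,|z^k|\ge(1+\delta\cos\theta_\infty)|z^k|.\qquad\square$$

***Proof of Proposition 5.3.*** On $F_\mu$ we have $z^*=0$ and $z_0-\alpha Fz_n=(1+\alpha\mu P(\mu))z_0$. It suffices to find $\mu$ with $0<|\mu|\le1$, $\operatorname{Re}(1/\mu)\le0.93$ and $\operatorname{Re}[\mu P(\mu)]\ge0$.

If $\sum_j\arctan\delta_j\ge\pi$, choose $s\in(0,1]$ with $\sum_j\arctan(s\delta_j)=\pi$. For $\mu=is$, both $1/\mu$ and $\mu P(\mu)$ are purely imaginary.

Otherwise take $\mu=e^{i\theta}$ with $\theta=\arccos0.93$. Then

$$0\le\arg(1+\delta_j\mu)=\int_0^{\delta_j}\frac{\sin\theta\,ds}{1+2s\cos\theta+s^2}\le\sin\theta\,\arctan\delta_j.$$

So $\mu P(\mu)$ has an argument between $0$ and $\theta+\pi\sin\theta<0.38+1.16<\pi/2$. $\square$

***Proof of the claims in Example 1.*** The operator is a linear isometry, so its Lipschitz constant is $1$ and its only zero is $0$. Moreover,

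$$\langle Fz,z\rangle=-\cos\theta_n|z'|^2-r|z''|^2\ge-r\|Fz\|^2,$$

with equality when $z'=0$. Hence the best parameter is $\rho=-r$.

Write $\nu=e^{i\theta_n}$ and $\tilde\nu=e^{i\arccos r}$. An exploration from $z$ ends at $u=(P(\nu)z',P(\tilde\nu)z'')$. On the first block the margin is at most $r_n$, by the proof of Theorem 5.1. On the second block the weak MVI holds with equality. Therefore

$$\langle Fu,z-u\rangle-r\|Fu\|^2\le-(r-r_n)|P(\nu)|^2|z'|^2+|P(\tilde\nu)|\,|z''|^2.$$

It remains to show that $c_n|P(\tilde\nu)|\le|P(\nu)|^2$. For finite $n$ and $\delta\ge0$, the inequality $\cos\theta_n\ge0$ gives

$$|1+\delta\tilde\nu|\le1+\delta\le2(1+\delta^2)\le2|1+\delta\nu|^2.$$

For $n=\infty$, we have $G(0.6)<0$, so $\cot\theta_\infty>0.6$ and $2\cos\theta_\infty>1$. This gives $|1+\delta\tilde\nu|\le1+\delta\le|1+\delta\nu|^2$. Multiplying over the steps completes the proof. $\square$
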